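\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\let\hat\widehat
\let\tilde\widetilde
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\mcX}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\newcommand{\bad}{\mathrm{bad}}
\newcommand{\good}{\mathrm{good}}

\begin{document}

\title{\bf A Simple Proof of the Central Limit Theorem for Nonparametric Pattern-Mixture Models, with Its Exact Range of Validity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pattern-mixture models recover the distribution of $d$ incompletely observed variables through an identifying restriction. For monotone missingness and donor-based restrictions, Chen and Sadinle (2019) proposed a kernel estimator of this distribution and stated a uniform central limit theorem for it. We give a simpler proof, based on a telescoping identity and on revealing the data one variable at a time. The original statement also needs a correction. It holds for $d\le4$, but is false for $d\ge5$, even with the Gaussian kernel. Among the bandwidths $h$ it allows, its conclusion holds for all models and restrictions exactly when $nh^{2d-4}\to\infty$. Our proof covers this whole range, identifies the limit, and applies to the bootstrap.
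\end{abstract}

\section{Introduction}

When participants drop out of a longitudinal study, their missing measurements can be imputed one after another from participants who stayed longer. \citet{CS19}, henceforth CS, formalized this through donor-based restrictions and estimated each imputation distribution by kernel smoothing. Their main result, Theorem~3, says that the estimated distribution function, centered at its smoothed population version and multiplied by $\sqrt n$, converges to a Brownian bridge whenever $h\to0$ and $nh^d/\log n\to\infty$. Their results on functionals and confidence intervals are derived from it.

The argument of CS is the only one we know for this theorem. It combines a perturbation expansion, uniform consistency of kernel density estimators, rates for kernel distribution function estimators, a limit theorem for changing function classes, and the smoothed empirical process theory of \citet{GN08}. It also discards the quadratic remainder of the expansion, which is pointwise smaller than the linear term but need not remain so after integration. The case of one incomplete variable was studied earlier by \citet{Cheng94}, \citet{ChengChu96} and \citet{WangChen09}. That small bandwidths can bias a nonlinear functional of a kernel estimator is known from \citet{CJ18}; see also \citet{ChoiYang19}.

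\emph{Main Contributions.}
\begin{enumerate}
\item We prove a uniform linear expansion of the estimator for all bandwidths allowed by CS (Theorem~\ref{thm:main}). It gives their limit theorem when $d\le4$, and for every $d$ when $nh^{2d-4}\to\infty$. None of the five tools above is used. From empirical process theory we need only Dudley's bound and the Donsker theorem for a fixed class.
\item We show that the remaining cases of their statement are false (Theorem~\ref{thm:sharp}). So we do not prove the statement as printed, but we prove it for every bandwidth sequence for which it is true.
\item We obtain the bootstrap limit theorem from the same proof (Theorem~\ref{thm:boot}).
\end{enumerate}

The individual devices are familiar. Telescoping is a standard way to compare products of Markov kernels \citep[e.g.,][]{DelMoral04}. Conditioning on covariates to separate noise from bias is used for matching and hot-deck estimators by \citet{AI12}. Removing a smoothing kernel by equicontinuity follows \citet{vdV94}. Our part is to arrange them so that they handle the whole imputation chain with a sharp remainder.

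\emph{Outline.} Sections~\ref{sec:model} and~\ref{sec:est} recall the model and the estimator. Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their scope. The appendices contain the proofs.

\section{Pattern-Mixture Models}\label{sec:model}

Let $X=(X_1,\dots,X_d)$ be continuous with sample space $\mcX=\mcX_1\times\dots\times\mcX_d$, and let $T$ be the dropout time. Write $x_{\le j}=(x_1,\dots,x_j)$, and define $x_{<j}$ and $x_{>j}$ likewise. For $y\in\R^j$, we write $y\in\mcX$ for $y\in\mcX_1\times\dots\times\mcX_j$. We observe $n$ independent copies $Z_i$ of $Z=(X_{\le T},T)$. Their law is $G$, their empirical distribution is $\hat G$, and $G\varphi=\int\varphi\,dG$.

Fix a pattern $t\in\{1,\dots,d\}$. A donor-based restriction $A$ specifies nonempty sets $A_{ts}\subseteq\{s,\dots,d\}$ for $s>t$. Put $A_{tt}=\{t\}$. For $y\in\R^j$ with $j\le s$, define $g_s$ by
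\[
g_s(y)\,dy=P(X_{\le j}\in dy,\ T\in A_{ts}).
\]
Here and below, the dimension is read from the argument. The restriction imputes $X_s$ from the conditional density
\[
q_s(x)=g_s(x_{\le s})/g_s(x_{<s}),\qquad s>t.
\]
For $t\le j\le d$ and $y\in\R^j$, set
\begin{equation}\label{eq:p}
p(y)=g_t(y_{\le t})\prod_{s=t+1}^j q_s(y),\qquad q_{>j}=\prod_{s=j+1}^d q_s .
\end{equation}
The identified distribution function of pattern $t$ is $F_A(x)=\int_{-\infty}^x p$, for $x\in\R^d$.

\section{Nonparametric Estimation}\label{sec:est}

Let $K_h(y)=\prod_l h^{-1}K(y_l/h)$. For $s>t$, $j\in\{s-1,s\}$ and $y\in\R^j$, put
\[
k_s(y;Z)=I(T\in A_{ts})K_h(y-X_{\le j}),\qquad
\hat g_s(y)=\hat Gk_s(y),\qquad \bar g_s(y)=Gk_s(y).
\]
Define $\hat q_s$ and $\bar q_s$ like $q_s$, using $\hat g_s$ and $\bar g_s$. If a denominator vanishes, we use the uniform density on $\mcX_s$. Substituting $\hat q_s$ or $\bar q_s$ in \eqref{eq:p}, with $g_t$ unchanged, defines $\hat p,\hat q_{>j}$ and $\bar p,\bar q_{>j}$. The estimator and its centering are
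\[
\hat F(x)=\frac1n\sum_{i=1}^n I(T_i=t,\ X_{i,\le t}\le x_{\le t})\int_{-\infty}^{x_{>t}}\hat q_{>t}(X_{i,\le t},z)\,dz,
\qquad \bar F(x)=\int_{-\infty}^x\bar p .
\]
CS denote them by $\hat F_{A,h}(x,t)$ and $\bar F_{A,h}(x,t)$.

\section{Theory}\label{sec:theory}

We identify a finite signed measure $\mu$ on $\R^d$ with its distribution function. We write $\|\mu\|_\infty$ for the supremum norm of that function and $\|\mu\|_1$ for the total variation norm, so that $\|\mu\|_\infty\le\|\mu\|_1$.

\subsection{Estimation Theory}

{\bf Assumptions.}
\begin{itemize}
\item[(A1)] For each value $1,\dots,d$ of $T$, the joint density of $(X,T)$ is bounded away from zero on $\mcX$ and has bounded second derivatives there.
\item[(K1)] $K''$ is bounded, $\int z^2K(z)\,dz<\infty$ and $\int K^2<\infty$.
\end{itemize}
These are assumptions of CS, which we read with two conventions. Each $\mcX_j$ is an interval, necessarily bounded by (A1). The kernel is a probability density with mass on both sides of zero, as is every density of mean zero. We do not need their entropy condition (K2).

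For $t\le j\le s$, define
\[
\phi_{sj}(x;Z)=I(T\in A_{ts},\ X_{\le j}\le x_{\le j})\,\frac{p(X_{\le j})}{g_s(X_{\le j})}\int_{-\infty}^{x_{>j}}q_{>j}(X_{\le j},z)\,dz,
\]
and let
\[
\psi=\phi_{tt}+\sum_{s=t+1}^d(\phi_{ss}-\phi_{s,s-1}),\qquad b_n=\frac1{nh^{d-2}}.
\]

\begin{theorem}[Uniform central limit theorem]\label{thm:main}
Assume (A1), (K1), $h\to0$ and $nh^d\to\infty$. For every donor-based restriction and every $t=1,\dots,d$,
\begin{equation}\label{eq:main}
\big\|\hat F-\bar F-(\hat G-G)\psi\big\|_\infty=O_P(b_n)+o_P(n^{-1/2}).
\end{equation}
If $nh^{2d-4}\to\infty$, which is automatic for $d\le4$, then $\sqrt n(\hat F-\bar F)$ converges weakly in $\ell^\infty(\R^d)$ to the $G$-Brownian bridge indexed by $\psi$. This is the centered Gaussian process with covariance $\mathrm{Cov}\{\psi(x;Z),\psi(x';Z)\}$.
\end{theorem}

The idea is to replace $\bar q_s$ by $\hat q_s$ one stage at a time. Stage $s$ contributes a linear term and a remainder. The remainder is a product of two errors, and the first depends only on the dropout times and the variables before $X_s$. Given these, the remainder is a sum of independent terms whose fluctuation is negligible. Its conditional mean has order $1/(nh^{s-1})$ by Cauchy--Schwarz, which is at most $b_n$ for $s<d$. At the last stage all donors have the same dropout time, and smoothness supplies the missing factor $h$.

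\subsection{Sharpness of the Bandwidth Condition}

\begin{example}\label{ex:counter}
Let $d\ge5$, $t=d-3$ and $A_{ts}=\{s,\min(s+1,d)\}$. This is the $k$-nearest-case restriction of CS with $k=1$. Let $T$ be uniform on $\{1,\dots,d\}$. Given $T$, let the coordinates of $X$ be independent. All are uniform on $[0,1]$ except $X_{d-1}$, which has density
\[
1+\sigma_T(\tfrac12-z),\quad 0\le z\le1,\qquad \sigma_T=I(T=d-1)-I(T=d).
\]
This model satisfies (A1).
\end{example}

\begin{theorem}\label{thm:sharp}
Assume (K1), $h\to0$ and $nh^d\to\infty$. In Example~\ref{ex:counter}, the rectangle $B=(0,1]^{d-2}\times(0,\frac12]\times(0,1]$ satisfies
\[
(\hat F-\bar F)(B)=(\hat G-G)\psi(B)+\frac{b_n}{32}\Big(\int K^2\Big)^{d-2}+o_P(b_n+n^{-1/2}).
\]
Hence $\sqrt n(\hat F-\bar F)$ has no centered Gaussian limit unless $nh^{2d-4}\to\infty$.
\end{theorem}

For instance, $d=5$, the Gaussian kernel and $h=n^{-2/11}$ meet every hypothesis of Theorem~3 of CS, yet $\sqrt n(\hat F-\bar F)(B)$ grows like $n^{1/22}$. The cause is donor reuse. A donor with $T=d-1$ who supplies $X_{d-2}$ also supplies $X_{d-1}$ with probability of order $b_n$. This tilts the second donor pool toward $T=d-1$.

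\subsection{Bootstrap Theory}

Let $\hat G^*$ and $\hat F^*$ be computed from $n$ records drawn with replacement from the sample.

\begin{theorem}\label{thm:boot}
Assume (A1), (K1), $h\to0$, $nh^d\to\infty$ and $nh^{2d-4}\to\infty$. Then
\[
\|\hat F^*-\hat F-(\hat G^*-\hat G)\psi\|_\infty=o_P(n^{-1/2}).
\]
Given the sample, $\sqrt n(\hat F^*-\hat F)$ converges weakly, in probability, to the limit in Theorem~\ref{thm:main}.
\end{theorem}

Theorems~\ref{thm:main} and~\ref{thm:boot} are the two process-level results required by the delta-method argument that CS use for confidence intervals.

\section{Discussion}\label{sec:disc}

The additional condition affects familiar bandwidths: $h\asymp n^{-1/(d+4)}$ satisfies it only for $d\le7$. It is sharp for the class of all donor-based restrictions, and a particular restriction and kernel may allow smaller bandwidths. Like the theorem of CS, our results concern monotone missingness and the centering $\bar F$. We have not studied whether the bootstrap reproduces the bias in Theorem~\ref{thm:sharp}, as it does in the setting of \citet{CJ18}.

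\appendix

\section{Auxiliary Bounds}

We write $a\lesssim b$ if $a\le Cb$ for large $n$, with $C$ depending only on the model and the kernel, and $a\asymp b$ if also $b\lesssim a$. We quote three textbook facts. The third is used only for the bootstrap.

\begin{itemize}
\item[(F1)] Let $e_i$ be independent random signs, and let $0\in S\subset\R^n$ have Euclidean covering numbers $N(\epsilon)$. Then $\E\sup_{a\in S}|\sum e_ia_i|\le C\int_0^\infty\sqrt{\log N(\epsilon)}\,d\epsilon$ for a universal $C$ \citep[Corollary 2.2.8]{vdVW96}.
\item[(F2)] A class whose $L_2(G)$ bracketing numbers are polynomial in $1/\epsilon$ is Donsker \citep[Theorem 19.5]{vdV98}. On it, $\sqrt n(\hat G-G)$ converges weakly to the $G$-Brownian bridge, is bounded in probability, and is asymptotically $L_2(G)$-equicontinuous.
\item[(F3)] On a bounded Donsker class, $\sqrt n(\hat G^*-\hat G)$ converges to the same limit conditionally on the sample, in probability \citep[Theorem 23.7]{vdV98}.
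\end{itemize}

The first lemma is the usual maximal inequality for orthants, extended to measures by convexity.

\begin{lemma}\label{lem:max}
Independent random signed measures $\mu_i$ on $\R^d$ with $\E\|\mu_i\|_1^2<\infty$ satisfy
\[
\E\Big\|\sum_i(\mu_i-\E\mu_i)\Big\|_\infty\le C_d\Big(\sum_i\E\|\mu_i\|_1^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
By symmetrization, the left side is at most $2\E\|\sum e_i\mu_i\|_\infty$. Condition on the $\mu_i$. Each is a mixture of point masses $c_i\delta_{y_i}$ with $|c_i|=\|\mu_i\|_1$. By Jensen's inequality and scaling, it suffices to bound $\E\sup_x|\sum e_ic_iI(y_i\le x)|$ by a constant, for fixed $y_i,c_i$ with $\sum c_i^2=1$. Group the points $x$ by rounding the $d$ marginal distribution functions of $\sum c_i^2\delta_{y_i}$ at $x$ down to multiples of $\epsilon^2/d$. Within a group, the vectors $(c_iI(y_i\le x))_i$ are within distance $\epsilon$. So $N(\epsilon)\le(1+d/\epsilon^2)^d$, and (F1) applies.
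\end{proof}

Imputed values can leave $\mcX$, so we need moment bounds on the whole space. Suppose $t<d$. For $y\in\R^j$ with $t\le j\le d$, let
\[
u(y)=\int_{\mcX}K_h(y-x)\,dx,\qquad \kappa(y)=\sup_{x\in\mcX}K_h(y-x).
\]
Since $K$ is continuous, $k_s$, $\hat p$ and $\bar p$ vanish where $u=0$, and we omit that set throughout. Define the relative errors and their running maximum by
\[
\eps_s=\frac{\hat g_s}{\bar g_s}-1,\qquad
\eta(y)=\max\big\{|\eps_s(y_{\le l})|:\ t<s\le d,\ l\in\{s-1,s\},\ l\le j\big\}.
\]

\begin{lemma}\label{lem:mom}
Assume (A1), (K1), $h\to0$ and $nh^d\to\infty$. Then, on $\R^j$:
\begin{itemize}
\item[(a)] $\bar g_s\asymp u$ and $\bar p\lesssim u$ everywhere, and $u\asymp1$ on $\mcX$;
\item[(b)] $\kappa\lesssim h^{-j}$, $\int\kappa\lesssim h^{-j}$ and $\int_{y\notin\mcX}\kappa\lesssim h^{1-j}$;
\item[(c)] $\E\eta^2\lesssim\kappa/(nu)$ everywhere, and $\E\eta^4\lesssim(nh^j)^{-2}$ on $\mcX$.
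\end{itemize}
\end{lemma}

\begin{proof}
Both $u$ and $\kappa$ are products of univariate factors $u_l$ and $\kappa_l$, with $u_l\lesssim\kappa_l$.

(a) We have $u_l\asymp1$ on $\mcX_l$, because $K$ has mass on both sides of zero. By (A1), $g_s\asymp1$ on $\mcX$, so $\bar g_s=K_h*g_s\asymp u$. Thus $\bar q_s\lesssim u_s$, and $\bar p\lesssim u$ follows.

(b) For $0<a\le1$, Taylor's formula and Chebyshev's inequality give
\[
K(z)\lesssim a^2+\frac1{2a}\int_{z-a}^{z+a}K\lesssim a^2+a^{-1}(1+|z|)^{-2}.
\]
Taking $a=(1+|z|)^{-2/3}$ yields $K(z)\lesssim(1+|z|)^{-4/3}$. Hence $\kappa_l\lesssim1/h$ and $\int_{\R\setminus\mcX_l}\kappa_l\lesssim1$. Multiplying these bounds gives (b).

(c) For $y\in\R^l$, $\eps_s(y)$ is a centered average of $n$ copies of $k_s(y;Z)/\bar g_s(y)$. This variable is nonnegative, has mean one, and is at most $M\asymp\kappa(y)/u(y)$. So $\E\eps_s^2\le M/n$ and $\E\eps_s^4\lesssim(M/n)^2+(M/n)^3$. Since $u_l\lesssim\kappa_l$, the ratio $\kappa/u$ at an initial segment of a vector is $\lesssim$ its value at the whole vector. Summing over the finitely many errors in $\eta$ gives (c).
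\end{proof}

\section{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each $\phi=\phi_{sj}$ is a positive measure on $\mcX$ of bounded mass, with $G\phi=F_A$. So, for $x\le x'$,
\begin{equation}\label{eq:L2}
G\{\phi(x')-\phi(x)\}^2\lesssim F_A(x')-F_A(x)\lesssim|x'-x|.
\end{equation}
By monotonicity, the outer inequality holds for all $x,x'$, and a grid of mesh $\epsilon^2$ gives $O(\epsilon^{-2d})$ brackets of size $O(\epsilon)$. By (F2), the classes $\{\phi(x)\}$ and $\{\psi(x)\}$ are Donsker. Since $\sqrt n\,b_n=(nh^{2d-4})^{-1/2}$, it remains to prove \eqref{eq:main}. Its left side is zero for $t=d$, so let $t<d$.

{\bf Step 1: telescoping.}
Let $\tilde F$ have density $\hat p$ on $\R^d$, and put $r_s=\bar p/\bar g_s\lesssim1$. Writing $y=x_{<s}$ in the $s$th term, we have
\[
\hat p(x)-\bar p(x)=\sum_{s>t}\hat p(y)\,(\hat q_s-\bar q_s)(x)\,\bar q_{>s}(x).
\]
Adding and subtracting $r_s(y)\hat g_s(y)$ in the first factor gives $\tilde F-\bar F=\sum_{s>t}(L_s+R_s)$, where
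\begin{align*}
L_s(dx)&=\bar p(x)\{\eps_s(x_{\le s})-\eps_s(x_{<s})\}\,dx,\\
R_s(dx)&=\{\hat p(y)-r_s(y)\hat g_s(y)\}\,(\hat q_s-\bar q_s)(x)\,\bar q_{>s}(x)\,dx .
\end{align*}
Split $R_s=R_s^{\bad}+R_s^{\good}$ according to whether $\eta(y)>\frac12$ or $\eta(y)\le\frac12$. For both parts we use the identity
\begin{equation}\label{eq:ratio}
\hat p(y)=\bar p(y)\prod_{l=t+1}^j\frac{1+\eps_l(y_{\le l})}{1+\eps_l(y_{<l})},\qquad y\in\R^j,
\end{equation}
valid whenever the denominators are nonzero.

{\bf Step 2: the bad part.}
Integrating out $x_s,\dots,x_d$ gives $\|R_s^{\bad}\|_1\le2\int_{\eta>1/2}\{\hat p+\bar p(1+\eta)\}\,dy$. To bound the integral of $\hat p$, classify $y$ by the first $j\ge t$ with $\eta(y_{\le j})>\frac12$, and integrate out the later coordinates. At $y_{\le j}$, every error in \eqref{eq:ratio} except possibly the last numerator has absolute value at most $\frac12$. So $\hat p\lesssim u\eta$ there, and
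\[
\|R_s^{\bad}\|_1\lesssim\sum_{j=t}^{s-1}\int_{\R^j}u\,\eta\,I(\eta>\tfrac12).
\]
Bound $\eta I(\eta>\frac12)$ by $2\eta^2$ off $\mcX$ and by $8\eta^4$ on $\mcX$. As $j\le d-1$, Lemma~\ref{lem:mom} shows that the two regions contribute $O(b_n)$ and $O((nh^{d-1})^{-2})=o(b_n)$ in expectation. Hence $\|R_s^{\bad}\|_1=O_P(b_n)$.

{\bf Step 3: the good part.}
For $y\in\R^{s-1}$, let $\Delta(y)=\hat p(y)/\hat g_s(y)-r_s(y)$ if $\eta(y)\le\frac12$, and $\Delta(y)=0$ otherwise. By \eqref{eq:ratio}, $|\Delta|\lesssim\min(\eta,1)$. We have $R_s^{\good}=n^{-1}\sum_i\mu_i$, with
\[
\mu_i(dx)=\Delta(y)\,k_s(y;Z_i)\{K_h(x_s-X_{is})-\bar q_s(x)\}\,\bar q_{>s}(x)\,dx .
\]
Condition on all dropout times and all observed values of $X_1,\dots,X_{s-1}$. This fixes $\Delta$ and makes the $\mu_i$ independent. Since $\int k_s(y;Z_i)\,dy\le1$, Cauchy--Schwarz gives
\begin{equation}\label{eq:noise}
\frac1n\sum_i\|\mu_i\|_1^2\le\frac4n\sum_i\int\Delta(y)^2k_s(y;Z_i)\,dy=4\int\Delta^2\hat g_s\lesssim\int u\eta^2 .
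\end{equation}
The right side has expectation $O(1/(nh^{s-1}))=o(1)$. By Lemma~\ref{lem:max}, the conditional mean $D_s$ of $R_s^{\good}$ therefore satisfies $\|R_s^{\good}-D_s\|_\infty=o_P(n^{-1/2})$.

To compute $D_s$, let $\gamma(z\mid X_{<s},T)$ be the conditional density of $X_s$, which is bounded by (A1). Put
\[
\bar\gamma_y(z)=\frac{G[k_s(y)\gamma(z\mid\cdot)]}{\bar g_s(y)},\qquad
\zeta_y(z)=\hat G\big[k_s(y)\{\gamma(z\mid\cdot)-\bar\gamma_y(z)\}\big].
\]
Then $\bar q_s(y,\cdot)=K_h*\bar\gamma_y$, so
\begin{equation}\label{eq:D}
D_s(dx)=\Delta(y)\,(K_h*\zeta_y)(x_s)\,\bar q_{>s}(x)\,dx
\end{equation}
and
\[
\E\|D_s\|_1\lesssim\int\!\!\int_{\mcX_s}\{\E\eta(y)^2\,\E\zeta_y(z)^2\}^{1/2}\,dz\,dy .
\]
The variable $\zeta_y(z)$ is an average of independent centered terms, so $\E\zeta_y(z)^2\lesssim\kappa(y)u(y)/n$. The integrand is thus $\lesssim\kappa(y)/n$. For $s<d$, Lemma~\ref{lem:mom}(b) gives $\E\|D_s\|_1\lesssim1/(nh^{s-1})\le b_n$. For $s=d$, it bounds the contribution of $y\notin\mcX$ by $O(b_n)$.

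Now let $s=d$ and $y\in\mcX$. All donors have $T=d$, and (A1) gives
$|\gamma(z\mid X_{<d},d)-\gamma(z\mid y,d)|\lesssim|X_{<d}-y|$.
Averaging yields $|\bar\gamma_y(z)-\gamma(z\mid y,d)|\lesssim h$. As $K$ is bounded and has a second moment,
\[
\E\zeta_y(z)^2\lesssim\frac1n\int_{\R^{d-1}}K_h(v)^2(|v|+h)^2\,dv\lesssim\frac{h^2}{nh^{d-1}} .
\]
The integrand is then $\lesssim h/(nh^{d-1})=b_n$. Hence $\|D_s\|_1=O_P(b_n)$ for every $s$.

{\bf Step 4: the linear terms.}
For $j\in\{s-1,s\}$, let $\bar\phi_{sj}$ have density $k_s(x_{\le j};Z)\,r_s(x_{\le j})\,\bar q_{>j}(x)$. Then $L_s=(\hat G-G)(\bar\phi_{ss}-\bar\phi_{s,s-1})$. Let $\phi_{sj}^h$ be $\phi_{sj}$ convolved with $K_h$ in the first $j$ coordinates. Both $\bar\phi_{sj}$ and $\phi_{sj}^h$ vanish unless $T\in A_{ts}$. In that case, with $Y=X_{\le j}$,
\[
\|\bar\phi_{sj}-\phi_{sj}^h\|_1=\int K_1(v)\int\Big|r_s(Y+hv)\,\bar q_{>j}(Y+hv,z)-\frac{p(Y)}{g_s(Y)}\,q_{>j}(Y,z)\Big|\,dz\,dv .
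\]
This is bounded. Each $\bar g_l$ converges to $g_l$ locally uniformly in the interior of $\mcX$, so the inner integral tends to zero for interior $Y$, by Scheff\'e's lemma. Dominated convergence and Lemma~\ref{lem:max} give $\|(\hat G-G)(\bar\phi_{sj}-\phi_{sj}^h)\|_\infty=o_P(n^{-1/2})$.

Next let $\xi_n=\sqrt n(\hat G-G)\phi_{sj}$. Convolution commutes with $\hat G-G$, so
\begin{equation}\label{eq:equi}
\sqrt n\,\|(\hat G-G)(\phi_{sj}^h-\phi_{sj})\|_\infty
\le\sup_{|x-x'|\le\sqrt h}|\xi_n(x)-\xi_n(x')|+2\|\xi_n\|_\infty\int_{|v|>h^{-1/2}}K_1 .
\end{equation}
This is $o_P(1)$ by \eqref{eq:L2} and (F2). Hence $\|\sum_sL_s-(\hat G-G)(\psi-\phi_{tt})\|_\infty=o_P(n^{-1/2})$.

{\bf Step 5: from $\tilde F$ to $\hat F$.}
Let $\rho_n=\|\tilde F-F_A\|_1=2\int(p-\hat p)_+$. By \eqref{eq:ratio}, Lemma~\ref{lem:mom}(c) and $nh^d\to\infty$, we have $\hat p(x)\to p(x)$ in probability at interior points of $\mcX$. So $\E\rho_n\to0$ by dominated convergence. Define
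\[
\nu_i=I(T_i=t)\,\delta_{X_{i,\le t}}\otimes(\hat q_{>t}-q_{>t})(X_{i,\le t},z)\,dz .
\]
Then
\[
\hat F-\tilde F-(\hat G-G)\phi_{tt}=\frac1n\sum_i\nu_i-(\tilde F-F_A).
\]
Condition on all dropout times and on the records with $T_i\ne t$, which fixes $\hat q_{>t}$. Let $\pi=P(T=t)$, and let $\hat\pi$ be the sample proportion. The $\nu_i$ are conditionally independent, with means $I(T_i=t)(\tilde F-F_A)/\pi$. Since $\|\nu_i\|_1\le2$, the conditional mean of $\|\nu_i\|_1^2$ is at most $2\rho_n/\pi$. By Lemma~\ref{lem:max}, the supremum norm of the last display has conditional expectation
\[
\lesssim\sqrt{\rho_n/n}+|\hat\pi/\pi-1|\,\rho_n=o_P(n^{-1/2}).
\]
Adding the five steps proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Since $|\mu(B)|\le2^d\|\mu\|_\infty$, the preceding proof gives
\[
(\hat F-\bar F)(B)=(\hat G-G)\psi(B)+\sum_{s=d-2}^d\{R_s^{\bad}(B)+D_s(B)\}+o_P(n^{-1/2}).
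\]
As $B\subset\mcX$, only points of $\mcX$ enter the bound of Step~2 for $R_s^{\bad}(B)$, which is therefore $o_P(b_n)$. Step~3 gives $D_{d-2}(B)=O_P(hb_n)$. Also $D_d=0$, because $X_d$ is independent of $(X_{<d},T)$.

It remains to evaluate $D_{d-1}(B)$. Put $m=d-2$ and $\tau_T=I(T=d-2)-I(T=d)$. For $y\in[0,1]^m$, let
\[
U(y)=\hat G[\tau_TK_h(y-X_{\le m})],\qquad V(y)=\hat G[\sigma_TK_h(y-X_{\le m})].
\]
At stage $d-1$ we have $\bar\gamma_y=1$ and $\zeta_y(z)=(\frac12-z)V(y)$ on $[0,1]$. Moreover $\bar q_d(x)=u_d(x_d)$. So \eqref{eq:D} gives
\[
D_{d-1}(B)=\beta_h\int_{[0,1]^m}\Delta V,\qquad\text{with constants }\ \beta_h\to\int_0^{1/2}(\tfrac12-z)\,dz=\tfrac18 .
\]
On $[0,1]^m$ we have $\bar g_m=\bar g_{m+1}=2u/d$ and $\hat g_m-\hat g_{m+1}=U$. Expanding \eqref{eq:ratio} yields
\[
|\Delta(y)-w(y)U(y)|\lesssim\eta(y_{<m})+\eta(y)^2,\qquad w=\bar p/\bar g_m^2 .
\]
This also holds when $\eta(y)>\frac12$, since then $\Delta=0$ and $|wU|\lesssim\eta$. The function $w$ is bounded and tends to $d/4$ locally uniformly in the interior. By $\E V^2\lesssim b_n$, Lemma~\ref{lem:mom}(c) and Cauchy--Schwarz, replacing $\Delta$ by $wU$ changes the integral by $O_P(h^{1/2}b_n+b_n^{3/2})=o_P(b_n)$. Now
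\[
\int_{[0,1]^m}wUV=\frac1{n^2}\sum_{i,l}\tau_{T_i}\sigma_{T_l}H_{il},
\]
where
\[
H_{il}=\int_{[0,1]^m}w(y)K_h(y-X_{i,\le m})K_h(y-X_{l,\le m})\,dy .
\]
The variables $\tau_T$ and $\sigma_T$ are centered and independent of $X_{\le m}$. So the terms with $i\ne l$ are centered, and those from distinct unordered pairs are uncorrelated. Since $0\le H_{12}\lesssim h^{-m}$ and $\E H_{12}\lesssim1$, their total contribution has variance $O(n^{-2}h^{-m})=o(b_n^2)$.

On the diagonal, $\tau_T\sigma_T=I(T=d)$, and $h^mH_{ii}$ is bounded and tends almost surely to $\frac d4(\int K^2)^m$. The diagonal thus contributes $b_n\{\frac14(\int K^2)^m+o_P(1)\}$. Multiplying by $\beta_h$ proves the expansion.

If $nh^{2d-4}\not\to\infty$, then $\sqrt n\,b_n$ has a subsequential limit in $(0,\infty]$. Along that subsequence, $\sqrt n(\hat F-\bar F)(B)$ either has a normal limit with positive mean or tends to infinity in probability.
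\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boot}]
Write $\hat G^*=n^{-1}\sum N_i\delta_{Z_i}$, where the multinomial counts $N_i$ are independent of the sample. Since $\E N_i^4\le15$, the event $\sum N_i^4\le Mn$ has probability at least $1-15/M$. Fix counts in this event and repeat the proof of Theorem~\ref{thm:main} with $\hat G^*$ in place of $\hat G$.

Given the counts, $\hat G^*$ is a weighted average of independent records with mean $G$. All identities and conditional independence statements persist. The moment bounds for $\eps_s$, $\zeta_y$ and $\hat\pi$, and the uses of Lemma~\ref{lem:max} in Steps~4 and~5, change only by factors depending on $M$. Because $\|\mu_i\|_1\lesssim1$, we can replace \eqref{eq:noise} by
\[
\frac1n\sum_iN_i^2\|\mu_i\|_1^2
\le\Big(\frac1n\sum_iN_i^3\Big)^{1/2}\Big(\frac1n\sum_iN_i\|\mu_i\|_1^4\Big)^{1/2}
\le C_M\Big(\int u\eta^2\Big)^{1/2},
\]
whose expectation still tends to zero.

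The only other estimate is \eqref{eq:equi}, for which we do not condition on the counts. By (F2) and (F3), $\sqrt n(\hat G^*-G)\phi_{sj}$ is bounded in probability and asymptotically equicontinuous under the joint law. So \eqref{eq:equi} is again $o_P(1)$.

As $M$ is arbitrary, $\|\hat F^*-\bar F-(\hat G^*-G)\psi\|_\infty=o_P(n^{-1/2})$. Subtracting the expansion \eqref{eq:main} and applying (F3) to $\{\psi(x)\}$ completes the proof.
\end{proof}

\end{document}
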